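\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}
\title{Gaussian Kronecker Product Covariance Estimation:\\
A Short Proof of Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Soloveychik and
Trushin on Gaussian covariance estimation with Kronecker factors of sizes
$p$ and $q$ and unknown mean. With more than $p/q+q/p+1$ samples, the
likelihood almost surely has exactly one maximizer, and the Flip-Flop
algorithm converges to it. The main step is to multiply $pq+1$ elementary
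eigenvalue bounds. This replaces the asymptotic analysis and the invariant
theory of earlier proofs. We also show that the threshold stated by the
same authors for the robust estimator does not guarantee uniqueness.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Measurements in signal processing, genomics and brain imaging often come as
$p\times q$ matrices, and there are seldom enough of them to estimate a
general $pq\times pq$ covariance. A common remedy is to model the covariance
as a Kronecker product $P\otimes Q$, with one factor for the rows and one for
the columns. The Gaussian Maximum Likelihood Estimator (MLE) is then computed
by the Gaussian Flip-Flop (GFF) iteration of \citet{D}. One wants to know how
many samples make the estimator well defined and the iteration convergent.

The main theorem of \citet[Theorem~1]{ST} says that $n>p/q+q/p+1$ samples
suffice. The difficulty is that the sample covariance may still be very
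singular, so it is not clear that the negative log-likelihood is
\emph{coercive}, that is, has compact sublevel sets. The proofs known to us
either sort the eigenvalues of a divergent sequence of parameters by their
rates of growth, or pass through invariant theory and quiver representations.
Our goal is to obtain coercivity from a single inequality, and the whole
theorem from linear algebra and calculus.

Section~\ref{s:setting} sets up the problem and Section~\ref{s:art} reviews
earlier work. Section~\ref{s:main} states the theorem and illustrates the
argument in a low dimension. Section~\ref{s:robust} comments on the robust
estimator. The complete proof is in Section~\ref{s:proof}, which relies only
on Section~\ref{s:setting}.

\subsection{Notations}
All matrices are real. We write $|A|$, $\|A\|$ and $\|A\|_F$ for the
determinant, the spectral norm and the Frobenius norm. The letters $P$ and $Q$
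denote positive definite matrices of sizes $p$ and $q$, and $N=pq$. A
distribution is \emph{continuous} if it has a Lebesgue density, and a.s.\
means almost surely.

\section{Gaussian Setting and Problem Formulation}\label{s:setting}
Given $X_1,\dots,X_n\in\R^{p\times q}$, the MLE minimizes
\[
f(M,P,Q)=\frac1n\sum_{i=1}^n
\Tr\big(P^{-1}(X_i-M)Q^{-1}(X_i-M)^\top\big)+\ln|P\otimes Q|.
\]
The pair $(P,Q)$ enters only through $P\otimes Q$, and each such product has
exactly one representative in $\M=\{(P,Q):\|P\|=1\}$.

We remove the mean in the usual way. Take an orthogonal $n\times n$ matrix $O$
with last row $n^{-1/2}(1,\dots,1)$, and put
$Y_k=n^{-1/2}\sum_iO_{ki}X_i$ and $m=n-1$. Then $Y_n$ is the sample mean and
$f=g(P,Q)+\|P^{-1/2}(Y_n-M)Q^{-1/2}\|_F^2$, where
\begin{equation}\label{e:g}
g=T-\ln|\Theta|,\qquad
T=\sum_{k=1}^m\Tr(P^{-1}Y_kQ^{-1}Y_k^\top),\qquad
\Theta=(P\otimes Q)^{-1}.
\end{equation}
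So the optimal $M$ is $Y_n$, and it remains to minimize $g$. If
$(X_1,\dots,X_n)$ has a density, so does $(Y_1,\dots,Y_m)$, being a marginal
of an invertible linear image of it. From now on $k$ runs from $1$ to $m$.

Define
\[
\Phi(Q)=\frac1q\sum_kY_kQ^{-1}Y_k^\top,\qquad
\Psi(P)=\frac1p\sum_kY_k^\top P^{-1}Y_k.
\]
If $\Phi(Q)$ is positive definite, it is the unique minimizer of
$g(\cdot,Q)$. Indeed, $g(P,Q)$ equals $q\sum_x(x-\ln x)$ plus a function of
$Q$, where $x$ runs over the eigenvalues of $P^{-1}\Phi(Q)$. The same holds
for $\Psi(P)$ and $g(P,\cdot)$. The critical points of $g$ are the solutions
of the likelihood equations
\begin{equation}\label{e:lik}
P=\Phi(Q),\qquad Q=\Psi(P).
\end{equation}
The GFF iterates these equations, in either of two orders:
\begin{equation}\label{e:gff}
P_{j+1}=\frac{\Phi(Q_j)}{\|\Phi(Q_j)\|},\qquad
Q_{j+1}=\begin{cases}
\Psi(P_{j+1})&\text{(alternating)},\\
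\Psi(P_j)&\text{(simultaneous)}.
\end{cases}
\end{equation}
We treat both. The recursion printed in \citet{ST} is the simultaneous one
with an extra scalar factor, which has to be dropped; see
Remark~\ref{r:scale}.

\section{Existence, Uniqueness and Convergence: State of the Art}\label{s:art}
\begin{itemize}
\item \textbf{Existence.} \citet{R} proved existence for $n>pq$. \citet{ST}
obtained their threshold in two steps. A dimension count gives a rank
condition on the data, and an asymptotic analysis along pairs of flags turns
this condition into coercivity. \citet[Theorem~3.3]{DKH} redo the second step
for the profile likelihood. They extract subsequences, split them into terms
of different orders of magnitude, and compare the orders of two determinants.
This is the simplest earlier proof of that step known to us. \citet{DM} found
the exact thresholds. They use the invariant-theoretic dictionary of
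\citet{AKRS}, theorems of Kac, King and Schofield on quivers, and a transfer
from $\mathbb C$ to $\R$.

\item \textbf{Uniqueness.} \citet{W} showed that the objective is
geodesically convex, and \citet{ST} used this to deduce uniqueness from
coercivity.

\item \textbf{Convergence of the GFF.} The GFF is a form of operator scaling
\citep{AKRS}. \citet{G} analyzed the square complex case using mixed
discriminants and the compactness of the unitary group. \citet{C} treated
the rectangular case through the Sinkhorn--Knopp theory of total support.
\end{itemize}

Our contribution is inequality \eqref{e:key} and its direct proof in
Lemma~\ref{l:key}, which we have not seen elsewhere. Its ingredients have
precedents. A constant that is uniform over orthonormal bases is used by
\citet[Lemma~4.5]{G} and, together with ordered eigenvalues, by \citet{BCCT}
for Brascamp--Lieb inequalities. The size condition on zero blocks, the device
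of repeating each row $q$ times and each column $p$ times, and the use of
coprimality in Remark~\ref{r:sharp} appear in \citet[Section~1]{C}.
Lemmas~\ref{l:count} and~\ref{l:unique} are the dimension count and the
convexity argument of \citet{ST}, shortened by working in coordinates. The
convergence proof is the standard descent argument \citep{Z}. None of these
works is needed to check the proof.

\section{Main Results and Arguments}\label{s:main}
\subsection{The Main Statement}
\begin{theorem}[Soloveychik and Trushin]\label{t:main}
Let $X_1,\dots,X_n\in\R^{p\times q}$ have a continuous joint distribution, as
do independent samples from a continuous distribution. Consider $f$ on
$\R^{p\times q}\times\M$.
\begin{enumerate}
\item If $n<\max[p/q,q/p]+1$, then $f$ is unbounded below, so it has no
minimizer.
\item If $n>p/q+q/p+1$, then a.s.\ $f$ has a unique minimizer
$(\widehat M,\widehat P,\widehat Q)$.
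\item If $n>p/q+q/p+1$, then a.s.\ both forms of the GFF \eqref{e:gff} are
well defined and converge to $(\widehat P,\widehat Q)$ from every starting
point in $\M$.
\end{enumerate}
\end{theorem}

\subsection{Sketch of the Proof}
Almost surely, no choice of bases gives the $Y_k$ a common $a\times b$ block
of zeros with $a/p+b/q\geqslant1$. In the eigenbases of $P^{-1}$ and $Q^{-1}$,
with decreasing eigenvalues $\alpha_i$ and $\beta_j$, this yields
$T\geqslant c\,\alpha_a\beta_b$, where $c>0$ depends only on the data.
Multiplying these bounds along the antidiagonal of the $p\times q$ rectangle
gives
\begin{equation}\label{e:key}
\|\Theta\|\cdot|\Theta|\leqslant(T/c)^{N+1}.
\end{equation}
Coercivity follows at once, and the rest of the theorem follows from
coercivity.

\subsection{$p=3$, $q=2$ Case Study}
Here the pairs $(a,b)=(1,2),(2,1),(3,1)$ satisfy $a/p+b/q\geqslant1$, but
$(1,1)$ does not. So we have no direct bound on $\|\Theta\|=\alpha_1\beta_1$.
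It appears as the factor left over in the product
\[
(T/c)^7\geqslant(\alpha_1\beta_2)^3(\alpha_2\beta_1)^2(\alpha_3\beta_1)^2
=\alpha_1\beta_1\cdot(\alpha_1\alpha_2\alpha_3)^2(\beta_1\beta_2)^3
=\|\Theta\|\cdot|\Theta|.
\]

\subsection{Remarks}
\begin{rem}\label{r:scale}
\citet{ST} print the simultaneous update as
$Q_{j+1}=\|\Phi(Q_j)\|\,\Psi(P_j)$. The extra factor does not affect any
$P_j$. By Theorem~\ref{t:main}, their recursion therefore satisfies
$(P_j,\Psi(P_j))\to(\widehat P,\widehat Q)$, and its $Q_j$ converges to
$\widehat Q$ up to scale. The scale itself need not converge: for every $s>0$
that recursion exchanges $(\widehat P,s\widehat Q)$ and
$(\widehat P,s^{-1}\widehat Q)$. This is why \eqref{e:gff} omits the factor.
\end{rem}

\begin{rem}
If the mean $M$ is known, take $m=n$ and $Y_k=(X_k-M)/\sqrt n$. The same proof
gives the theorem with both thresholds lowered by one.
\end{rem}

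\section{Robust Kronecker Product Covariance Estimation}\label{s:robust}
\citet[Theorem~2]{ST} also state that Tyler's objective
\[
\frac1{pq}\ln|P\otimes Q|
+\frac1n\sum_{i=1}^n\ln\Tr(P^{-1}X_iQ^{-1}X_i^\top)
\]
a.s.\ has a unique minimizer, up to rescaling $P$ and $Q$, when
$n>\max[p/q,q/p]$. We do not prove this companion statement, because it is
false.

Take $p=q=n=2$ and standard Gaussian samples. With positive probability
$X_1^{-1}X_2$ has distinct real eigenvalues. Then $X_1=GH$ and $X_2=GDH$ with
$G,H$ invertible and $D$ diagonal. Substituting $GPG^\top$ for $P$ and
$H^\top QH$ for $Q$ gives, up to an additive constant, the objective for the
data $(I,D)$. The matrix $S=\diag(2,1/2)$ commutes with these data, so
$(P,Q)\mapsto(SPS,S^{-1}QS^{-1})$ preserves that objective. This map
multiplies $P_{11}/P_{22}$ by $16$, so no minimizer is unique up to scale.

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}
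\subsection{The Set of ``Bad'' Samples}
\begin{definition}
A pair of integers $1\leqslant a\leqslant p$, $1\leqslant b\leqslant q$ is
\emph{large} if $a/p+b/q\geqslant1$. The sample $(Y_1,\dots,Y_m)$ is
\emph{bad} if, for some large pair, there are $U\in\R^{p\times a}$ and
$V\in\R^{q\times b}$ of full column rank with $U^\top Y_kV=0$ for all $k$.
Otherwise it is \emph{good}.
\end{definition}

The pairs $(1,q)$ and $(p,1)$ are large. So the matrices of a good sample have
no common left or right null vector, and $\Phi(Q)$ and $\Psi(P)$ are always
positive definite.

\begin{lemma}\label{l:count}
If $m>p/q+q/p$, the bad samples form a Lebesgue null set.
\end{lemma}
\begin{proof}
Only the column spaces of $U$ and $V$ matter. After permuting the rows and the
columns of the sample, we may thus take
$U=\left(\begin{smallmatrix}I\\A\end{smallmatrix}\right)$ and
$V=\left(\begin{smallmatrix}I\\B\end{smallmatrix}\right)$.
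In block form, $U^\top Y_kV=0$ reads
\[
Y_k^{11}=-A^\top Y_k^{21}-Y_k^{12}B-A^\top Y_k^{22}B.
\]
So $mab$ entries of the sample are polynomials in its other entries and in
those of $A$ and $B$. Since $p-a\leqslant bp/q$ and $q-b\leqslant aq/p$, the
number of entries of $A$ and $B$ is
\begin{equation}\label{e:count}
a(p-a)+b(q-b)\leqslant ab\,(p/q+q/p)<mab.
\end{equation}
Hence the sample lies in the image of a polynomial map $\R^d\to\R^{mpq}$ with
$d<mpq$, which is a null set. There are finitely many choices of $(a,b)$ and
of the permutations.
\end{proof}

\subsection{The Product Inequality}
\begin{lemma}\label{l:key}
For a good sample there is $c>0$ such that \eqref{e:key} holds for all $P,Q$.
Consequently, the sublevel sets of $g$ in $\M$ are compact.
\end{lemma}
\begin{proof}
Let $c$ be the minimum of $\sum_k\|U^\top Y_kV\|_F^2$ over all large pairs
$(a,b)$ and all $U\in\R^{p\times a}$, $V\in\R^{q\times b}$ with orthonormal
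columns. It is attained by compactness, so $c>0$.

Let $\alpha_1\geqslant\dots\geqslant\alpha_p$ and
$\beta_1\geqslant\dots\geqslant\beta_q$ be the eigenvalues of $P^{-1}$ and
$Q^{-1}$, with orthonormal eigenvectors $u_i$ and $v_j$. For a large pair
$(a,b)$, keeping only the terms with $i\leqslant a$ and $j\leqslant b$ gives
\begin{equation}\label{e:one}
T=\sum_{i,j}\alpha_i\beta_j\sum_k(u_i^\top Y_kv_j)^2
\geqslant c\,\alpha_a\beta_b.
\end{equation}
For $l=0,1,\dots,N$ choose
\[
a=\max\big[1,\lceil l/q\rceil\big],\qquad
b=\max\big[1,\lceil(N-l)/p\rceil\big].
\]
These pairs are large, since $a/p\geqslant l/N$ and $b/q\geqslant1-l/N$. As
$l$ varies, $a$ takes each of the values $1,\dots,p$ exactly $q$ times and $b$
takes each of $1,\dots,q$ exactly $p$ times, except that both take the value
$1$ once more. The product of the $N+1$ bounds \eqref{e:one} is therefore
\[
(T/c)^{N+1}\geqslant\alpha_1\beta_1\prod_i\alpha_i^q\prod_j\beta_j^p
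=\|\Theta\|\cdot|\Theta|,
\]
which is \eqref{e:key}.

By \eqref{e:g} and \eqref{e:key},
\[
g\geqslant\ln\|\Theta\|+\min_{t>0}\big(t-(N+1)\ln(t/c)\big)
\qquad\text{and}\qquad g\geqslant-\ln|\Theta|.
\]
On a sublevel set, the eigenvalues of $\Theta$ are thus bounded above and
their product is bounded away from zero. So the eigenvalues of $P\otimes Q$
lie in a fixed interval $[1/K,K]$. As $\|P\|=1$, those of $Q$ lie in $[1/K,K]$
and those of $P$ in $[1/K^2,1]$. Since $g$ is continuous, the sublevel set is
compact.
\end{proof}

\subsection{Critical Points}
\begin{lemma}\label{l:unique}
For a good sample, \eqref{e:lik} has at most one solution in $\M$.
\end{lemma}
\begin{proof}
By simultaneous diagonalization, any two solutions are the points $t=0$ and
$t=1$ of a curve
\[
P(t)^{-1}=G\diag(e^{tx_i})G^\top,\qquad
Q(t)^{-1}=H\diag(e^{ty_j})H^\top,\qquad t\in\R,
\]
with $G,H$ invertible. Put $s_{ij}=x_i+y_j$ and
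$w_{ij}=\sum_k(G^\top Y_kH)_{ij}^2$. Along the curve, $g$ equals
\[
h(t)=\sum_{i,j}\big(w_{ij}e^{ts_{ij}}-ts_{ij}\big)+\text{const}.
\]
Both solutions are critical points of $g$, so $h'(0)=h'(1)=0$. Subtracting
gives $\sum_{i,j}w_{ij}s_{ij}(e^{s_{ij}}-1)=0$. Every term is nonnegative, so
all $w_{ij}s_{ij}$ vanish. Hence $h$ is affine, and so constant. By
Lemma~\ref{l:key},
\[
\Theta(t)=(G\otimes H)\diag(e^{ts_{ij}})(G\otimes H)^\top
\]
is then bounded on $\R$. This forces all $s_{ij}=0$, so
$\Theta(0)=\Theta(1)$.
\end{proof}

\subsection{Conclusion of the Proof}
\begin{proof}[Proof of Theorem~\ref{t:main}]
1) By symmetry, assume $mq<p$. Some unit vector $u$ is orthogonal to all $mq$
columns of the $Y_k$. For $P^{-1}=I+tuu^\top$ and $Q=I$ we get
$g=\text{const}-q\ln(1+t)$, which tends to $-\infty$ as $t\to\infty$.

2) By Lemma~\ref{l:count} the sample is a.s.\ good, which we now assume. By
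Lemma~\ref{l:key}, $g$ has a minimizer in $\M$. It minimizes $g$ over all
pairs $(P,Q)$, so it solves \eqref{e:lik}. It is unique by
Lemma~\ref{l:unique}.

3) Consider the continuous maps
\[
F(P)=\frac{\Phi(\Psi(P))}{\|\Phi(\Psi(P))\|},\qquad
L(P)=g(P,\Psi(P))=\min_Qg(P,Q).
\]
Let $\|P\|=1$. Since $L$ is invariant under rescaling its argument,
\[
L(F(P))\leqslant g\big(\Phi(\Psi(P)),\Psi(P)\big)\leqslant L(P).
\]
The second inequality is strict unless $\Phi(\Psi(P))=P$, which by
Lemma~\ref{l:unique} means $P=\widehat P$. Thus $L$ does not increase along
the orbit $F^j(P)$. By Lemma~\ref{l:key}, the orbit stays in a compact set of
positive definite matrices. Each of its limit points $P_*$ satisfies
$L(F(P_*))=\lim_jL(F^j(P))=L(P_*)$, and so equals $\widehat P$. Hence
$F^j(P)\to\widehat P$.

For $j\geqslant1$, the alternating GFF has $P_{j+1}=F(P_j)$ and the
simultaneous GFF has $P_{j+2}=F(P_j)$. In both cases $P_j\to\widehat P$, and
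therefore $Q_j\to\Psi(\widehat P)=\widehat Q$.
\end{proof}

\begin{rem}\label{r:sharp}
The proof covers every case of almost sure uniqueness. Let
$\delta=p^2+q^2-mpq$. By \citet[Theorem~1.2]{DM}, a unique MLE exists a.s.\
if and only if either $\delta<0$, which is the case above, or $\gcd(p,q)=1$
and $\delta\in\{0,1\}$. Our proof of items 2 and 3 uses the sample size only
through $a(p-a)+b(q-b)<mab$ in \eqref{e:count}. If $p,q$ are coprime, a large
pair has $r=aq+bp-pq\geqslant1$, because $r=0$ would force $a=p$ and $b=0$.
For $\delta\leqslant1$ we then still have
\[
\frac{a(p-a)+b(q-b)}{ab}
=\frac pq+\frac qp-\frac r{bq}-\frac r{ap}
\leqslant\frac pq+\frac qp-\frac1{q^2}-\frac1{p^2}
\leqslant\frac{p^2+q^2-2}{pq}<m.
\]
\end{rem}

\end{document}
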